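\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mainthm}[thm]{Main theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Aff}{\mathbb A}

\title{Blowing Up the Top Locus of Sum-of-Products Polynomials:\\
Forced Loops and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real log canonical thresholds are computed by blow-ups, and in practice the centers are chosen by simple rules. Hironaka's theorem does not say whether a given rule succeeds on a given polynomial. This paper studies the classical rules that try to lower the maximal multiplicity of a hypersurface by blowing up components of the \emph{top locus}, the set where that multiplicity is attained. There are three main theorems. All concern sum-of-products (sop) polynomials, that is, polynomials whose coefficients are all $1$.

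The first gives, over any field, an explicit polynomial with six variables and four terms that reappears in a chart after two blow-ups of its top locus. In the charts involved the top locus is a line or a point, so no way of choosing components can lower the multiplicity. As a consequence, the resolution procedure of Cossart, Jannsen and Saito, in its form without boundary, does not terminate in general in any dimension at least five.

The second gives, in characteristic zero, a hypersurface whose entire top locus is a single nonsingular curve and remains one after any number of blow-ups of that curve.

The third shows that, in characteristic zero and with a fixed number of variables, it is undecidable whether some sequence of blow-ups of components of the top locus lowers the maximal multiplicity. It is also undecidable whether the rule that always takes a component of largest dimension does so, however ties are broken.
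\end{abstract}

\tableofcontents

\section{Introduction}

Hirose \cite{Hirose} starts from a gap between theory and computation. A resolution of singularities always exists in characteristic zero, but little is known about whether a prescribed blow-up algorithm works on a prescribed polynomial. He proves halting for one algorithm on sum-of-products polynomials. We take up the same question for the most classical family of rules. We show that every rule in the family fails on one small polynomial, and that no algorithm can tell on which polynomials the family succeeds.

This section recalls the setting, reviews earlier work, and explains what is new.

\subsection{blow-up algorithms}

\subsubsection{real log canonical threshold and blow-up}

The real log canonical threshold of a non-negative function $f$ is the number $\lambda$ for which $-\lambda$ is the largest pole of $\int f(w)^s\varphi(w)\,dw$. When $f$ is the mean error function of a statistical model and $\varphi$ is its prior, $\lambda$ governs the Bayesian generalization error \cite{Watanabe}. To compute it, one blows up repeatedly and follows every chart until $f$ is a normal crossing. The method gives an answer only if the tree of charts is finite.

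We use the standard charts. The blow-up of a coordinate subspace $\{w_v=0\ (v\in I)\}$ has one chart for each $v\in I$. In the \textbf{$w_v$-chart}, each $w_{v'}$ with $v'\in I\setminus\{v\}$ is replaced by $w_vw_{v'}$. The strict transform of $f$ is obtained by making this substitution and dividing by the largest possible power of $w_v$.

\subsubsection{multiplicity and top locus}

Let $X_0=\{f=0\}\subset\Aff^d$ be a hypersurface over a field. Points are taken over an algebraic closure. The multiplicity of $X_0$ at a point is the order of vanishing of $f$ there. Let $\mu$ be its maximum.

Consider successive blow-ups with strict transforms $X_0\leftarrow X_1\leftarrow\cdots$. The \textbf{top locus} $Z_t\subset X_t$ is the reduced closed set of points of multiplicity $\mu$. We always require the center on $X_t$ to be nonsingular and contained in $Z_t$, so the multiplicity never exceeds $\mu$. The sequence \textbf{succeeds} if some $Z_t$ is empty.

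This lowering of the multiplicity is the basic step of resolution. Hironaka \cite{Hironaka} proved that in characteristic zero some sequence succeeds. His centers are often smaller than the components of $Z_t$.

\subsection{previous studies}

\subsubsection{halting algorithms for sum-of-products polynomials}

\begin{dfn}[\cite{Hirose}]
A \textbf{sum-of-products (sop) polynomial} is a sum of distinct monomials, each with coefficient $1$. We call it \textbf{even} if all its exponents are even. An even sop polynomial is non-negative on $\mathbb R^d$.
\end{dfn}

Hirose's algorithm treats two terms at a time and uses centers of codimension two. It ends with one term dividing all the others in each chart. Related algorithms are due to Goward \cite{Goward} and Zeillinger \cite{Zeillinger}. Their centers need not lie in the top locus. With that requirement added, the problem for exponents is Hironaka's polyhedra game, for which Spivakovsky \cite{Spi83} found a winning strategy.

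\subsubsection{blow-ups of components of the top locus}

Centers that are too small easily produce loops. For example, blowing up the origin of $z^2-x^2y^3$ reproduces the same equation in one chart \cite{BM}. The natural remedy is to blow up whole components of the top locus.

For surfaces this is the method of Levi and Zariski \cite{Levi,Zariski}: once the curves of the top locus have been made nonsingular, one blows up curves when there are any, and points otherwise. For binomials without a common factor, every choice of components succeeds \cite[Proposition 3.8]{GS}.

Spivakovsky \cite{Spi89} showed that for threefolds a sequence of blow-ups with maximal permissible centers can be infinite. This left the possibility that a better choice of components always works. Cossart, Jannsen and Saito \cite{CJS} defined a procedure that gives priority to the oldest components. It is defined in every dimension and characteristic, and they proved that it terminates in dimension two. Cossart and Schober \cite{CS} record its termination in higher dimensions as an open question.

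Similar rules are used in computation. Strategy X of Bogner and Weinzierl \cite{BW} takes a largest coordinate subspace along which the multiplicity is maximal. They found it efficient and reported neither a termination proof nor a counterexample. B\'erczi, Fan and Zeng \cite{BFZ} look for good choices of centers by reinforcement learning.

\subsubsection{novelty and utility of this study}

Our first two theorems give loops in which there is no choice to make. They therefore apply to every method of selecting components, including methods that use history, randomness or unlimited search. This answers the question in \cite{CS} negatively in dimensions at least five. Our third theorem uses the first loop to prove undecidability. We know of no earlier forced loop of this kind, and of no earlier undecidability result for these algorithms.

Two ingredients are borrowed. The potential in Lemma \ref{lmm:two} is the one Hirose uses for bivariate binomials. The idea of letting one player claim that a counter is zero, and letting the other punish a false claim, is standard for games with counters; see for example \cite{ABO}.

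\section{Algorithms and main theorems}

\begin{dfn}
A \textbf{component sequence} is a sequence of blow-ups in which each center is a nonsingular irreducible component of $Z_t$. We also consider the following weaker condition.
\begin{itemize}
\item[(P)] If a center contains a point at which $Z_t$ is nonsingular, then it coincides with $Z_t$ near that point.
\end{itemize}
\end{dfn}

Every component sequence satisfies (P). Condition (P) places no restriction on centers contained in the singular locus of $Z_t$, such as intersections of components.

\begin{alg}[\textbf{largest component blow-up}]\label{alg:largest}
While $Z_t$ is not empty, blow up an irreducible component of $Z_t$ of largest dimension. Ties may be broken in any way. Halt when $Z_t$ is empty.
\end{alg}

For the polynomials in Main theorem \ref{main:undec}, all components of all $Z_t$ are nonsingular, so the algorithm is well defined on them.

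\begin{mainthm}[forced loop]\label{main:loop}
Over any field, let
\begin{equation}\label{eq:g0}
g_0=z^{20}+x_1^{9}x_2^{11}y_1^{14}+x_1^{5}x_2^{9}y_2^{14}+x_1^{11}x_2^{5}y_3^{14}.
\end{equation}
The maximal multiplicity of $g_0$ is $20$, and its top locus is a line. In one chart of the blow-up of this line, the top locus is a single point. In one chart of the blow-up of that point, the strict transform is $g_0$ with its variables permuted.

Consequently, no sequence satisfying {\rm(P)} succeeds on $g_0$. This consequence remains true if all exponents are multiplied by a positive integer, or if unused variables are added.
\end{mainthm}

Doubling the exponents gives a non-negative example. The theorem follows one branch of the tree of charts. With more terms, all branches can be controlled.

\begin{mainthm}[a single curve at every stage]\label{main:curve}
There is an even sop polynomial with $9$ variables and $13$ terms that has the following property over every field of characteristic zero. The top locus $Z_0$ is an affine line, and if $X_{t+1}$ is obtained by blowing up the whole of $Z_t$, then $Z_t$ is a projective line for every $t\ge1$.
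\end{mainthm}

\begin{mainthm}[undecidability]\label{main:undec}
Let $A\subset\NN_0$ be recursively enumerable. There are integers $d,\mu,b$ and a computable sequence $(f_N)_{N\ge0}$ of even sop polynomials, each with $d$ variables, maximal multiplicity $\mu$ and at most $b$ terms, such that the following hold over every field of characteristic zero.
\begin{enumerate}
\item If $N\in A$, then Algorithm \ref{alg:largest} halts on $f_N$, however ties are broken.
\item If $N\notin A$, then no component sequence succeeds on $f_N$.
\end{enumerate}
\end{mainthm}

\section{Proof of main theorems}

We first verify the four-term example directly. We then translate blow-ups into operations on exponents, and use the translation for the other two theorems.

\subsection{case of four terms}\label{sec:four}

Put
\begin{align*}
g_1&=z^{20}+x_2^{11}y_1^{14}+x_1^{8}x_2^{9}y_2^{14}+x_1^{10}x_2^{5}y_3^{14},\\
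g_2&=z^{20}+x_1^{5}x_2^{11}y_1^{14}+x_1^{11}x_2^{9}y_2^{14}+x_1^{9}x_2^{5}y_3^{14}.
\end{align*}

\begin{lmm}\label{lmm:top}
Over any field, $g_0$ and $g_1$ have maximal multiplicity $20$. The top locus of $g_0$ is the $y_1$-axis, and that of $g_1$ is the origin.
\end{lmm}

\begin{proof}
Both polynomials have the form $z^{20}+\sum_jm_jy_j^{14}$, where $m_j$ is a monomial in $x_1,x_2$. They are monic of degree $20$ in $z$, so no multiplicity exceeds $20$.

Let $\xi$ be a point of multiplicity $20$. In the expansion at $\xi$, the coefficient of $(y_j-y_j(\xi))^{14}$ is $m_j$. Hence each $m_j$ has order at least $6$ at $\xi$. For $g_0$, the monomial $m_2=x_1^5x_2^9$ forces $x_2(\xi)=0$, and $m_3=x_1^{11}x_2^5$ forces $x_1(\xi)=0$. For $g_1$, the monomials $m_1=x_2^{11}$ and $m_3=x_1^{10}x_2^5$ force the same two equations.

The monomials $1,m_1,m_2,m_3$ are distinct. At a point with $x_1=x_2=0$ the four terms therefore cannot cancel, and the multiplicity is the least of their orders. It equals $20$ exactly when $z=0$ and $y_j=0$ for every $j$ with $\deg m_j<20$. The degrees are $20,14,16$ for $g_0$ and $11,17,15$ for $g_1$.
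\end{proof}

\begin{proof}[Proof of Main theorem \ref{main:loop}]
Blow up the $y_1$-axis and take the $x_1$-chart. After division by $x_1^{20}$, the exponents of $x_1$ in the last three terms of $g_0$ are
\[
9+11-20=0,\qquad 5+9+14-20=8,\qquad 11+5+14-20=10.
\]
So the strict transform is $g_1$. Now blow up the origin and take the $x_1$-chart again. The exponents of $x_1$ become
\[
11+14-20=5,\qquad 8+9+14-20=11,\qquad 10+5+14-20=9.
\]
So the strict transform is $g_2$, and
\[
g_2(z,x_1,x_2,y_1,y_2,y_3)=g_0(z,x_2,x_1,y_2,y_3,y_1).
\]

Consider a sequence satisfying (P). We show by induction that $X_t$ has a point $\xi_t$ near which it is isomorphic to $\{g_0=0\}$ or $\{g_1=0\}$ near the origin. If the next center misses $\xi_t$, let $\xi_{t+1}$ be the point above it. Otherwise, Lemma \ref{lmm:top} and (P) show that the center equals the top locus near $\xi_t$, and we take the origin of the chart just computed. Thus $Z_t$ is never empty.

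If all exponents are multiplied by $k$, so are all the orders in this proof and in Lemma \ref{lmm:top}. Adding unused variables multiplies each top locus by an affine space. Neither change affects the argument.
\end{proof}

\subsection{blow-ups in terms of exponents}

From here to the end of Section 3 the characteristic is zero. Inequalities between vectors are entrywise.

\subsubsection{systems and their polynomials}

\begin{dfn}
A \textbf{system} consists of a finite set $V$ of variables, a nonempty finite set $R$ of rows, a column $a_v\in\NN_0^R$ for each $v\in V$, and a threshold vector $\theta\in\ZZ_{>0}^R$. The \textbf{slack} of $I\subset V$ is
\[
s(I)=\sum_{v\in I}a_v-\theta .
\]
The set $I$ is \textbf{permissible} if $s(I)\ge0$. A \textbf{center} is a permissible set that is minimal under inclusion. The system is \textbf{live} if $V$ is permissible, and \textbf{dead} otherwise.

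For a center $I$ and $v\in I$, the \textbf{child of $I$ at $v$} is the system in which $a_v$ is replaced by $s(I)$. A \textbf{play} is a sequence of live systems, each a child of the preceding one.
\end{dfn}

Let $c=\max_r\theta_r$, and let $k>|R|$ be even. The polynomial of the system is
\begin{equation}\label{eq:poly}
f=z^{kc}+\sum_{r\in R}z^{k(c-\theta_r)}\prod_{v\in V}w_v^{ka_{v,r}},
\end{equation}
where rows with the same entries and threshold are counted once. It is an even sop polynomial. Distinct rows remain distinct in a child, since the old column can be recovered from the new one.

\begin{lmm}\label{lmm:dict}
The multiplicity of \eqref{eq:poly} is everywhere at most $kc$. The irreducible components of the set where it equals $kc$ are the subspaces
\[
\Lambda_I=\{z=0,\ w_v=0\ (v\in I)\},
\]
where $I$ runs over the centers. In the blow-up of $\Lambda_I$, the strict transform in the $w_v$-chart is the polynomial of the child of $I$ at $v$. The $z$-chart has no point of multiplicity $kc$.
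\end{lmm}

\begin{proof}
A sum of $n$ distinct monomials has multiplicity at most $n-1$ at a point $\xi$ with no zero coordinate. Indeed, restrict it to a curve $w_i=\xi_i\tau^{\ell_i}$, choosing the integers $\ell_i$ so that the result is $\sum_j\gamma_j\tau^{e_j}$ with distinct $e_j$ and nonzero $\gamma_j$. Vanishing to order $n$ at $\tau=1$ would give $\sum_j\gamma_je_j^i=0$ for $0\le i<n$, which the Vandermonde determinant excludes.

Now let $h$ be a sum of at most $k$ distinct monomials whose exponents are divisible by $k$. Let $\xi$ be any point, and let $\nu$ be the least order of a term of $h$ at $\xi$. Group the terms according to their exponents in the variables that vanish at $\xi$. Different groups cannot cancel, so the preceding paragraph gives
\[
\nu\le\operatorname{mult}_\xi h\le\nu+k-1 .
\]
Since $k$ divides $\nu$, the multiplicity is at least $kc$ if and only if every term has order at least $kc$.

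For $h=f$, this means that $z(\xi)=0$ and that $\{v\mid w_v(\xi)=0\}$ is permissible. The upper bound $kc$ holds because $f$ is monic of degree $kc$ in $z$. In the $w_v$-chart we divide by $w_v^{kc}$, and the exponent of $w_v$ in row $r$ becomes $ks(I)_r$. In the $z$-chart the strict transform has the term $1$, so its multiplicity is at most $k-1$.
\end{proof}

Call a class of live systems \textbf{closed} if, for each member and each of its centers, some child of that center is again a member. Call a system \textbf{hopeless} if it belongs to a closed class.

\begin{lmm}\label{lmm:global}
Let $f$ be the polynomial of a live system.
\begin{enumerate}
\item Along every component sequence, all components of all $Z_t$ are nonsingular.
\item If the system is hopeless, no component sequence succeeds.
\item If there is no infinite play that uses only centers of least cardinality, then Algorithm \ref{alg:largest} halts, however ties are broken.
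\end{enumerate}
\end{lmm}

\begin{proof}
By Lemma \ref{lmm:dict} and induction, $Z_t$ is covered by charts carrying polynomials of systems. A component of $Z_t$ either misses such a chart or meets it in one of the subspaces $\Lambda_I$. This proves (1). Blowing up the component leaves a chart of the first kind unchanged and replaces a chart of the second kind by its children. Hence some chart always carries a member of the closed class, which proves (2).

A component of largest dimension in $Z_t$ has largest dimension in every chart that it meets. An infinite run of the algorithm would therefore build an infinite, finitely branching tree of systems using only centers of least cardinality. K\"onig's lemma would give an infinite play, which proves (3).
\end{proof}

\subsubsection{three properties of plays}

In a live system, call a variable $v$ \textbf{frozen} by row $r$ if $s(V)_r=0$ and $a_{v,r}>0$.

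\begin{lmm}\label{lmm:frozen}
A frozen variable belongs to every permissible set, and every child at that variable is dead. It remains frozen in every live child.
\end{lmm}

\begin{proof}
Suppose $s(V)_r=0$. A permissible set $I$ must contain every variable with a positive entry in row $r$, and then $s(I)_r=0$. A child thus replaces one entry of row $r$ by $0$. If that entry was positive, the child is dead. Otherwise row $r$ is unchanged.
\end{proof}

The next lemma is a combinatorial form of Levi's theorem for surfaces.

\begin{lmm}\label{lmm:two}
A system with two variables has no infinite play.
\end{lmm}

\begin{proof}
Multiplying a row and its threshold by a positive integer does not affect plays, so assume that all thresholds are equal. Suppose that a play is infinite. A step with a one-element center lowers the sum of every row. Hence infinitely many steps have a two-element center.

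Let $(\alpha,\beta)$ be the difference of two rows. A one-element center leaves it unchanged. A two-element center replaces it by $(\alpha+\beta,\beta)$ or $(\alpha,\alpha+\beta)$, and so adds $\beta^2$ or $\alpha^2$ to the integer $\alpha\beta$. The increase is positive whenever $\alpha\beta<0$. So eventually $\alpha\beta\ge0$ for all pairs of rows.

From then on one row $r$ is entrywise least, and it remains so. It alone decides which sets are permissible. For a center $I$ and $v\in I$, minimality gives $s(I\setminus\{v\})_r<0$, that is, $s(I)_r<a_{v,r}$. The sum of row $r$ then decreases at every step, a contradiction.
\end{proof}

To control the dimensions of components, we give each variable a \textbf{weight} $\omega(v)\in\ZZ_{>0}$. In a child at $v$, the weight of $v$ becomes $1$ and the other weights are unchanged. Write $\omega(I)=\sum_{v\in I}\omega(v)$.

The \textbf{expansion} of a weighted system has variables $(v,l)$ with $1\le l\le\omega(v)$. It has a row $(r,\phi)$ for each row $r$ and each choice of one index $\phi(v)$ for every $v$. This row has threshold $\theta_r$, entry $a_{v,r}$ at $(v,\phi(v))$, and entry $0$ at the other copies of $v$.

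\begin{lmm}\label{lmm:weight}
Every play of the expansion projects to a play of the weighted system. At each stage, the centers upstairs correspond bijectively to the centers $I$ downstairs and have cardinality $\omega(I)$, and every child downstairs is the projection of a child upstairs. In particular, the expansion of a hopeless system is hopeless.
\end{lmm}

\begin{proof}
Say that a system \emph{covers} a weighted system if it is obtained from the expansion as follows. First add variables whose entries in the rows $(r,\phi)$ are zero. Then add rows, each of which is entrywise at least some row $(r,\phi)$ and has the same threshold. The added rows do not affect permissibility, and the added variables lie in no center.

By choosing $\phi$ to avoid a given set wherever possible, we see that the set is permissible exactly when the variables $v$ all of whose copies it contains form a permissible set. So the centers are the sets $\widetilde I$ consisting of all copies of the variables of a center $I$.

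Take the child of $\widetilde I$ at $(v,l)$. In row $(r,\phi)$, the new entry at $(v,l)$ is $s(I)_r$. The rows with $\phi(v)=l$ form the expansion of the child of $I$ at $v$, with $(v,l)$ as the only copy of $v$. Every other row is entrywise at least one of these, with the same threshold. Hence the child upstairs covers the child downstairs, and the lemma follows by induction.
\end{proof}

\subsection{case of a single curve}

\begin{proof}[Proof of Main theorem \ref{main:curve}]
Let $V=\{x_1,x_2,y_0,\dots,y_5\}$, with the indices of $y$ read modulo $6$. To a sequence $u=(u_i)_{i\in\ZZ/6}$ and an integer $\varepsilon$, associate the row with entries
\[
x_1:\ u_{-2},\qquad x_2:\ u_{-1},\qquad y_i:\ b_i=u_{i-2}+u_{i-1}-u_i-\varepsilon,
\]
and threshold $\varepsilon+\sum_ib_i$. Take the twelve rows given by the cyclic shifts of the following two sequences.
\[
\begin{array}{c|c|c|c|c}
\text{type}&(u_0,\dots,u_5)&\varepsilon&(b_0,\dots,b_5)&\text{threshold}\\ \hline
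\mathrm A&(0,5,0,4,3,6)&1&(8,0,4,0,0,0)&13\\
\mathrm B&(1,0,0,0,0,0)&-1&(0,2,2,1,1,1)&6
\end{array}
\]
Let $\mathrm B_j$ be the row of type B with $u_j=1$. It has $b_j=0$, $b_{j+1}=b_{j+2}=2$, and $b_i=1$ otherwise. With $k=14$, the polynomial \eqref{eq:poly} has $9$ variables and $13$ terms.

In every row,
\[
s(V)=u_{-2}+u_{-1}-\varepsilon,\qquad s(V\setminus\{y_0\})=u_0\ge0 .
\]
No other variable can be removed from $V$. Removing $x_1$ leaves slack $u_{-1}-\varepsilon$, and removing $x_2$ leaves slack $u_{-2}-\varepsilon$. Each is $-1$ in some row of type A. The rows $\mathrm B_0,\dots,\mathrm B_3$ have $s(V)=1$, and each of $y_1,\dots,y_5$ has entry $2$ in one of them. So $I=V\setminus\{y_0\}$ is the only center, and $Z_0$ is the $y_0$-axis.

In a child of $I$, the new column has entry $u_0$. There are four cases.
\begin{enumerate}
\item \emph{The child at $x_1$.} The entries of $x_2,x_1$ are now $u_{-1},u_0$. Exchange $x_1$ and $x_2$ and rename $y_i$ as $y_{i-1}$. Each row becomes the row of the shifted sequence $(u_{i+1})_i$, so we recover the original system. Before renaming, the top locus is the $y_1$-axis.
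\item \emph{The child at $x_2$.} The slack of $V$ is $u_{-2}+u_0-\varepsilon$. This is $-1$ in the row of type A with $u_{-2}=u_0=0$, so the child is dead.
\item \emph{The child at $y_i$ for $2\le i\le5$.} The slack of $V$ is $u_{-2}+u_{-1}+u_0-\varepsilon-b_i$. This is $1-2$ in one of $\mathrm B_1,\mathrm B_2,\mathrm B_3$, so the child is dead.
\item \emph{The child at $y_1$.} The same expression for the slack of $V$ simplifies to $u_{-2}+u_1$. Hence $V\setminus\{x_1\}$ has slack $u_1\ge0$. The rows $\mathrm B_5$ and $\mathrm B_0$ have $s(V)=0$. The first freezes $x_2,y_0,y_2,y_3,y_4$, and the second freezes $y_5$ and the new variable $y_1$. By Lemma \ref{lmm:frozen}, $V\setminus\{x_1\}$ is the only center and all its children are dead.
\end{enumerate}

By Lemma \ref{lmm:dict}, $Z_1$ consists of the $y_1$-axis of the $x_1$-chart and the $x_1$-axis of the $y_1$-chart. Their coordinates are $y_1/x_1$ and $x_1/y_1$. Together they form one projective line in the fiber over the origin.

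Blow up this line. By (4), no point of top multiplicity lies over the $y_1$-chart. By (1), the situation over the $x_1$-chart is the same as for the first blow-up. So $Z_2$ is again a projective line covered by one chart of type (1) and one of type (4). The theorem follows by induction.
\end{proof}

\subsection{case of general sop polynomials}\label{sec:machine}

We build a system that runs a counter machine. One column stores the configuration, and a center executes an instruction by leaving out the variable assigned to it. Every center that departs from the computation will have a child containing the loop of Section \ref{sec:four}.

\subsubsection{counter machines}

A counter machine is a finite directed graph whose vertices are called states. It has a start state $q_0$ and a halting state $q_h$, and no edge leaves $q_h$. A configuration is a state together with a vector $n\in\NN_0^m$. Traversing an edge $e$ adds a vector $\delta_e$ to $n$. Each state other than $q_h$ has one of the following forms.
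\begin{itemize}
\item It has one outgoing \textbf{plain edge}, which increases one counter by $1$ or changes nothing.
\item It tests a counter $i$. If $n_i>0$, the machine takes its \textbf{decrement edge}, which lowers $n_i$ by $1$. If $n_i=0$, the machine takes its \textbf{zero edge}, which changes nothing.
\end{itemize}

For every recursively enumerable set $A$, there is a machine that reaches $q_h$ from $(q_0,(N,0,\dots,0))$ if and only if $N\in A$ \cite{Minsky}. We may assume that it has a zero edge. Follow each edge by two new plain edges that change nothing. Then the graph has no loops, and any two states are joined by at most one edge, counting both directions.

Call an edge $e$ \textbf{available} at $(q,n)$ if it leaves $q$ and $n+\delta_e\ge0$. An available edge is \textbf{illegal} if it is a zero edge whose tested counter is positive. Otherwise it is \textbf{legal}. The machine always takes the legal edge.

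\subsubsection{the system of a configuration}

The rows are named $G$, $H$, $L_1$, $L_2$, $L_3$, together with $C_i$ for each counter, $S_p$ for each state and $E_e$ for each edge. Define the vectors $\kappa(q,n)$ and $\sigma$ by the following table.
\[
\begin{array}{c|l|c}
\text{row}&\kappa(q,n)&\sigma\\ \hline
G&0&1\\
C_i&n_i&1\\
S_p&1\text{ if }q=p;\ \ 0\text{ otherwise}&1\\
E_e&2\text{ if }e\text{ leaves }q;\ \ 0\text{ if }e\text{ enters }q\text{ or }q=q_h;\ \ 1\text{ otherwise}&1\\
H&0\text{ if }q=q_h;\ \ 1\text{ otherwise}&0\\
L_1,L_2,L_3&0&0
\end{array}
\]

Write $[r]$ for the unit vector of row $r$, and put $[L]=[L_1]+[L_2]+[L_3]$. Let $J$ consist of the edges, a symbol $\hat e$ for each zero edge $e$, and a symbol $*$. For $j\in J$ define $t_j$ by
\begin{align*}
t_e&=\kappa(q',n+\delta_e)-\kappa(q,n)&&\text{for an edge }e\colon q\to q',\\
t_{\hat e}&=-[S_q]-[S_{q'}]-[C_i]-[H]-20[L]&&\text{for a zero edge }e\colon q\to q'\text{ testing }i,\\
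t_*&=-[G]-[H]-20[L].
\end{align*}
The vector $t_e$ does not depend on $n$.

We have $t_j\le\sigma$ for every $j$. Only two kinds of row need comment. Row $H$ never increases along an edge, because no edge leaves $q_h$. Row $E_e$ could increase by $2$ only along an edge leaving $q_h$ or an edge opposite to $e$, and there are none.

The system $\Sigma(q,n)$ has the following variables.
\begin{itemize}
\item A variable $x$, with column $\kappa=\kappa(q,n)$.
\item A variable $p_j$ for each $j\in J$, with column $\sigma-t_j$. Let $P$ be the set of these variables.
\item Five \textbf{loop variables}. Their columns vanish outside $L_1,L_2,L_3$. In those rows they are
\[
(9,5,11),\quad(11,9,5),\quad(14,0,0),\quad(0,14,0),\quad(0,0,14),
\]
the exponents of $x_1,x_2,y_1,y_2,y_3$ in the last three terms of $g_0$.
\end{itemize}
The threshold is $\theta=\sum_{j\in J}(\sigma-t_j)-\sigma$. It does not depend on $(q,n)$. It is positive in every row, because $\theta\ge\sigma-t_*-t_{\hat e}$ for any zero edge $e$. By construction,
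\begin{equation}\label{eq:slack}
s(P)=\sigma,\qquad s(P\setminus\{p_j\})=t_j .
\end{equation}

\begin{lmm}\label{lmm:centers}
The centers of $\Sigma(q,n)$ are $P$ and the sets $I_e=\{x\}\cup(P\setminus\{p_e\})$, where $e$ is available at $(q,n)$. For $e\colon q\to q'$, the child of $I_e$ at $x$ is $\Sigma(q',n+\delta_e)$.
\end{lmm}

\begin{proof}
In row $G$, the variable $p_*$ has entry $2$, the other $p_j$ have entry $1$, and all remaining variables have entry $0$. Since $s(P)_G=1$, a permissible set omits at most one $p_j$, and it does not omit $p_*$.

Suppose it omits $p_j$. Then $t_j$ is negative in some row $S_p$. So the set contains $x$, and $\kappa+t_j\ge0$ outside the rows $L_1,L_2,L_3$. This is impossible for $j=\hat e$, since $\kappa$ is positive in only one row $S_p$. For an edge $j=e$, the rows $S_p$ and $C_i$ show that $e$ is available.

Conversely, $s(P)=\sigma\ge0$, and $s(I_e)=\kappa+t_e=\kappa(q',n+\delta_e)\ge0$ for each available edge. Every permissible set contains one of these sets, and none of them contains another. The formula for $s(I_e)$ also identifies the child at $x$.
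\end{proof}

\subsubsection{the remaining children}

Let $F=\{x\}\cup P$. In the child of a center $I$ at $p_j$, equation \eqref{eq:slack} shows that the slack of $F$ is
\begin{equation}\label{eq:child}
\kappa+s(I)+t_j .
\end{equation}
Outside the rows $L_1,L_2,L_3$, this is also the slack of the set of all variables.

Call a system with the above rows and variables a \textbf{trap} if it satisfies three conditions.
\begin{enumerate}
\item The slack of $F$ is $-20$ in the rows $L_1,L_2,L_3$ and non-negative in all other rows.
\item The entries of the loop variables in $L_1,L_2,L_3$ are the exponents of the last three terms of $g_0$ or $g_1$, up to permutations of rows and variables.
\item Every variable of $F$ is frozen.
\end{enumerate}
Conditions (1) and (2) imply that the system is live.

\begin{lmm}\label{lmm:trap}
The traps form a closed class.
\end{lmm}

\begin{proof}
The permissible sets of a trap are the sets $F\cup I$, where $I$ is a set of loop variables whose entries sum to at least $20$ in each of $L_1,L_2,L_3$. Equivalently, every term of $g_0$ or $g_1$ has order at least $20$ along the subspace where $z$ and the variables of $I$ vanish. By Lemma \ref{lmm:top} and its proof, there is exactly one minimal such $I$.

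Take the child at the variable that plays the role of $x_1$. The columns of $F$ are unchanged, so (1) persists. The new entries in $L_1,L_2,L_3$ are those computed in the proof of Main theorem \ref{main:loop}, so (2) persists. The child is therefore live, and (3) persists by Lemma \ref{lmm:frozen}.
\end{proof}

\begin{lmm}\label{lmm:children}
The following hold for $\Sigma(q,n)$.
\begin{enumerate}
\item If $e$ is legal, no infinite play starts from a child of $I_e$ at a variable other than $x$.
\item If $q=q_h$, every child of $P$ is dead.
\item If $e$ is illegal, the child of $I_e$ at $p_{\hat e}$ is a trap.
\item If $q\ne q_h$, the child of $P$ at $p_*$ is a trap.
\end{enumerate}
\end{lmm}

\begin{proof}
For an available edge $e\colon q\to q'$, write $\kappa'=s(I_e)=\kappa(q',n+\delta_e)$.

(1) Consider the child at $p_j$, for which \eqref{eq:child} is $\kappa+\kappa'+t_j$. If $j=*$, the entry in row $G$ is $-1$, and the child is dead.

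Suppose $j=\hat e_0$, where $e_0$ is a zero edge testing counter $i$. If the child is live, the rows $S_p$ show that the two ends of $e_0$ are $q$ and $q'$. Hence $e_0=e$. Since $e$ is legal, $n_i=0$, and the entry in row $C_i$ is $-1$. So this child is dead as well.

Suppose finally that $j$ is an edge and the child is live. Row $G$ has slack $0$ and freezes $P'=P\setminus\{p_j\}$. By Lemma \ref{lmm:frozen}, every later center contains $P'$, and a play never changes the columns of $P'$. The slack $t_j$ of $P'$ is zero in $L_1,L_2,L_3$, and the loop variables vanish in all other rows. So no later center contains a loop variable.

The later centers are thus the sets $P'\cup I$, where $I\subset\{x,p_j\}$ is minimal with $\sum_{v\in I}a_v+t_j\ge0$. That sum is the new column. Only the rows in which $t_j<0$ impose a condition, and there is at least one such row. We obtain a play of a system with two variables and thresholds $-t_j$ on those rows. It is finite by Lemma \ref{lmm:two}.

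(2) Now \eqref{eq:child} is $\kappa+\sigma+t_j$. If $j$ is an edge, its entry in row $E_j$ is $0+1-2$. Otherwise its entry in row $H$ is $0+0-1$.

(3) Let $i$ be the tested counter, so that $n_i\ge1$. The vector $\kappa+\kappa'+t_{\hat e}$ is $-20$ in $L_1,L_2,L_3$. It is $0$ in $G$, $S_q$ and $S_{q'}$, and it is $2n_i-1$ in $C_i$. It is non-negative in $H$ because $q\ne q_h$, and it is non-negative in all other rows. Row $G$ freezes $P\setminus\{p_{\hat e}\}$. Row $S_q$ freezes $x$. Row $S_{q'}$ freezes $p_{\hat e}$, whose column is now $\kappa'$.

(4) The vector $\kappa+\sigma+t_*$ is $-20$ in $L_1,L_2,L_3$, is $0$ in $G$ and $H$, and is non-negative elsewhere. Row $H$ freezes $x$. Row $G$ freezes all of $P$, including $p_*$, whose column is now $\sigma$.
\end{proof}

\subsubsection{halting of the algorithm}

\begin{proof}[Proof of Main theorem \ref{main:undec}]
Give $p_e$ weight $3$ if $e$ is a decrement edge, and weight $2$ if $e$ is any other edge. Give all other variables weight $1$. Let $f_N$ be the polynomial of the expansion of $\Sigma(q_0,(N,0,\dots,0))$. The variables, the number of rows and the thresholds do not depend on $N$, so we can use the same $k$ for all $N$. This gives $d$, $\mu=kc$ and $b$.

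Suppose $N\in A$. We have
\[
\omega(I_e)=\omega(P)+1-\omega(p_e)<\omega(P).
\]
When a decrement edge and a zero edge are both available, the decrement edge gives the smaller weight. So at each non-halting configuration, the unique center of least weight is $I_e$ for the legal edge $e$.

Consider a play that uses centers of least weight. As long as it takes the child at $x$, the weights are unchanged and it follows the computation. If it takes another child, it is finite by Lemma \ref{lmm:children}(1). If it reaches $q_h$, the only center is $P$, and the play ends by Lemma \ref{lmm:children}(2). By Lemmas \ref{lmm:weight} and \ref{lmm:global}, Algorithm \ref{alg:largest} halts on $f_N$.

Suppose $N\notin A$. Take the class consisting of all traps and all systems $\Sigma(q,n)$ along the infinite computation. For a center given by a legal edge, the child at $x$ is in the class. For every other center of $\Sigma(q,n)$, Lemma \ref{lmm:children}(3) or (4) gives a child that is a trap. Together with Lemma \ref{lmm:trap}, this shows that the class is closed. By Lemmas \ref{lmm:weight} and \ref{lmm:global}, no component sequence succeeds on $f_N$.
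\end{proof}

\section{Application and discussion of main theorems}

\subsection{the procedure of Cossart, Jannsen and Saito}

We use the form of the procedure without boundary \cite{CJS,CS}. It works with the maximal Hilbert--Samuel stratum, which for a hypersurface is the top locus. The irreducible components of that locus carry labels recording their age. Let $Y$ be the union of the components with the least label. If $Y$ is nonsingular, it is the next center. Otherwise $Y$ is first desingularized, using centers that lie over its singular locus, and its strict transform is then blown up.

Whatever the labels are, such a sequence satisfies (P).

\begin{cor}
Over every field and in every dimension at least five, there is a reduced hypersurface on which this procedure does not terminate.
\end{cor}

\begin{proof}
Apply Main theorem \ref{main:loop} to $\{g_0=0\}\times\Aff^l$. It remains to check that $g_0$ is reduced. A repeated factor would divide $\partial g_0/\partial x_1$, which is nonzero in every characteristic and does not involve $z$. But $g_0$ is monic in $z$, so each of its nonconstant factors involves $z$.
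\end{proof}

More generally, an algorithm that always lowers the multiplicity by centers in the top locus must sometimes blow up a proper subset of that locus. By Main theorem \ref{main:curve}, in characteristic zero it must sometimes do so even when the entire top locus is one nonsingular curve.

\subsection{sector decomposition and the polyhedra game}

Strategy X \cite{BW} selects a smallest set of variables among those that allow the largest power to be factored out. For $g_0$ and for $g_1$, this set is unique and defines the top locus. The strategy therefore loops on $g_0$, however it breaks ties.

In Hironaka's polyhedra game, the corresponding position is
\[
\tfrac1{20}(9,11,14,0,0),\qquad\tfrac1{20}(5,9,0,14,0),\qquad\tfrac1{20}(11,5,0,0,14).
\]
The player who chooses the centers can win from this position by \cite{Spi83}. Main theorem \ref{main:loop} shows that every winning strategy must sometimes use a permissible set that is not minimal.

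\subsection{limits of computation}

In this subsection the characteristic is zero.

\begin{cor}
There is a $d$ such that, for even sop polynomials in $d$ variables, both of the following are undecidable: whether some component sequence succeeds, and whether Algorithm \ref{alg:largest} halts. No computable function of the degree bounds the number of blow-ups in the halting runs of Algorithm \ref{alg:largest}.
\end{cor}

\begin{proof}
Apply Main theorem \ref{main:undec} with $A$ not recursive. A computable bound would decide $A$, by running the algorithm on $f_N$ for that many steps.
\end{proof}

One might still hope for a rule that chooses components well whenever a good choice exists. By a \textbf{computable rule} we mean a program that, given the polynomial and the blow-ups made so far, always returns a component of the current nonempty top locus.

\begin{cor}
For every computable rule there is an even sop polynomial on which some component sequence succeeds, but the sequence chosen by the rule does not.
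\end{cor}

\begin{proof}
Take disjoint recursively enumerable sets $A_1,A_2$ such that no recursive set contains $A_1$ and misses $A_2$ \cite{Rogers}. Take machines for them with a common halting state. Add a new start state with two plain edges $e_1,e_2$ that change nothing and lead to the two old start states. Lemmas \ref{lmm:centers}, \ref{lmm:trap} and \ref{lmm:children} hold unchanged, since they do not use uniqueness of the legal edge. Define $f_N$ as before. Its top locus has three components, corresponding to $I_{e_1}$, $I_{e_2}$ and $P$.

Let $N\in A_i$. By the proof of Main theorem \ref{main:undec}, blowing up the component of $I_{e_i}$ and then following Algorithm \ref{alg:largest} succeeds. Each of the other two centers has a hopeless child. Suppose a computable rule succeeded on $f_N$ for all $N\in A_1\cup A_2$. The set of $N$ for which it first chooses $I_{e_1}$ would be recursive, contain $A_1$ and miss $A_2$, a contradiction.
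\end{proof}

\subsection{scope of the results}

The undecidability concerns the first drop of the maximal multiplicity. For $N\in A$, we do not claim that repeating Algorithm \ref{alg:largest} at the lower multiplicities leads to a normal crossing.

The results concern methods of choosing centers, and they do not make the real log canonical threshold uncomputable. Hirose's algorithm, whose centers may leave the top locus, halts on all the even sop polynomials constructed here.

We do not know whether forced loops exist in dimensions three and four, for trinomials, or for hypersurfaces of multiplicity two.

\section{Conclusions}

We have proved the following about lowering the maximal multiplicity of sop polynomials.
\begin{itemize}
\item Over any field, no sequence of blow-ups of components of the top locus succeeds on the four-term polynomial \eqref{eq:g0}. The Cossart--Jannsen--Saito procedure without boundary therefore fails to terminate in general in every dimension at least five.
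\item In characteristic zero, the entire top locus can be one nonsingular curve at every stage of an infinite sequence of blow-ups of that locus.
\item In characteristic zero and with a fixed number of variables, it is undecidable whether some component sequence succeeds, and whether the largest component algorithm halts. No computable rule for choosing components succeeds on every polynomial on which success is possible.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ABO} P. A. Abdulla, A. Bouajjani and J. d'Orso, Deciding monotonic games, in \emph{Computer Science Logic}, Lecture Notes in Comput. Sci. 2803, Springer, 2003.
\bibitem{BFZ} G. B\'erczi, H. Fan and M. Zeng, An ML approach to resolution of singularities, arXiv:2307.00252.
\bibitem{BM} E. Bierstone and P. D. Milman, Desingularization algorithms I. Role of exceptional divisors, arXiv:math/0207098.
\bibitem{BW} C. Bogner and S. Weinzierl, Resolution of singularities for multi-loop integrals, arXiv:0709.4092.
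\bibitem{CJS} V. Cossart, U. Jannsen and S. Saito, \emph{Desingularization: Invariants and Strategy. Application to Dimension 2}, Lecture Notes in Math. 2270, Springer, 2020.
\bibitem{CS} V. Cossart and B. Schober, A strictly decreasing invariant for resolution of singularities in dimension two, arXiv:1411.4452.
\bibitem{GS} S. A. Gaube and B. Schober, Algorithmic local monomialization of a binomial: a comparison of different approaches, arXiv:2012.14910.
\bibitem{Goward} R. A. Goward, A simple algorithm for principalization of monomial ideals, \emph{Trans. Amer. Math. Soc.} 357 (2005), 4805--4812.
\bibitem{Hironaka} H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, \emph{Ann. of Math.} 79 (1964), 109--326.
\bibitem{Hirose} J. Hirose, Blow-up algorithm for sum-of-products polynomials and real log canonical thresholds, arXiv:2303.11619.
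\bibitem{Levi} B. Levi, Risoluzione delle singolarit\`a puntuali delle superficie algebriche, \emph{Atti Accad. Sci. Torino} 33 (1897).
\bibitem{Minsky} M. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.
\bibitem{Rogers} H. Rogers, \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.
\bibitem{Spi83} M. Spivakovsky, A solution to Hironaka's polyhedra game, in \emph{Arithmetic and Geometry II}, Progr. Math. 36, Birkh\"auser, 1983, 419--432.
\bibitem{Spi89} M. Spivakovsky, A counterexample to the theorem of Beppo Levi in three dimensions, \emph{Invent. Math.} 96 (1989), 181--183.
\bibitem{Watanabe} S. Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{Zariski} O. Zariski, Reduction of the singularities of algebraic three dimensional varieties, \emph{Ann. of Math.} 45 (1944), 472--542.
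\bibitem{Zeillinger} D. Zeillinger, A short solution to Hironaka's polyhedra game, \emph{Enseign. Math.} 52 (2006), 143--158.
\end{thebibliography}

\end{document}
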